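# Four Sharp Thresholds for the Penalty Parameter in Fischer–Burmeister Smoothing of Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of Elsobky and Ashry for bilevel programming smooths the lower-level Karush–Kuhn–Tucker (KKT) conditions with a parameter $\varepsilon$ and puts a quadratic penalty with parameter $r$ on the upper-level constraints. We determine how fast $r$ may grow as $\varepsilon\to0$, assuming that the smoothed lower-level system is uniformly regular. There are four thresholds. If $r\varepsilon^{1/2}$ is bounded, feasible limits of approximate stationary points are C-stationary under an error bound on the faces of the feasible set. If $r\varepsilon\to0$, bounded sequences of global minimizers approach the solution set of the KKT reformulation. For a quadratic follower and affine constraints, $r\varepsilon^{3/2}\to0$ gives C-stationarity of feasible limits with no upper-level constraint qualification, and $r\varepsilon^2\to0$ suffices when the penalized values are bounded above. Each condition is also necessary for its guarantee to hold on all problems of its class. When $r\varepsilon^2\to\infty$, a bilevel problem that amounts to minimization over a box can turn into minimization over any prescribed nonempty compact semialgebraic subset of the box.

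**Keywords:** bilevel optimization; Fischer–Burmeister function; active-set penalty; C-stationarity; error bound

**MSC:** 90C30; 90C33; 65K05

## 1. Introduction

This paper concerns the nonlinear bilevel programming problem

$$\min_{v,w}\ f_u(v,w)\quad\text{s.t.}\quad g_u(v,w)\le0,\qquad w\in\arg\min_{w'}\{f_l(v,w'):g_l(v,w')\le0\},\tag{1}$$

where $v\in\mathbb R^{n_1}$, $w\in\mathbb R^{n_2}$, and $g_u$, $g_l$ have $m_1$, $m_2$ components. Put $x=(v,w,\lambda)$, $s(x)=-g_l(v,w)$ and $h(x)=\nabla_wf_l(v,w)+\nabla_wg_l(v,w)\lambda$. The KKT reformulation of (1) is

$$\min_x\ f_u(x)\quad\text{s.t.}\quad g_u(x)\le0,\quad h(x)=0,\quad s(x)\ge0,\quad\lambda\ge0,\quad\lambda^Ts(x)=0.\tag{2}$$

Our results are stated for (2). It has the same global solutions as (1) when the lower level is convex and has multipliers at its solutions.

**Definition 1.** *The perturbed Fischer–Burmeister function is $\psi(a,b,\varepsilon)=\sqrt{a^2+b^2+\varepsilon}-a-b$. The smoothed lower-level system is $c_\varepsilon(x)=0$, where $c_\varepsilon$ consists of $h$ and the functions $\psi(s_j(x),\lambda_j,\varepsilon)$, $j=1,\dots,m_2$.*

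For $\varepsilon>0$, the zeros of $\psi$ are the pairs with $a,b>0$ and $ab=\varepsilon/2$. Elsobky and Ashry [1] apply a trust-region method to

$$\min_x\ f_u(x)+\frac r2\|P(x)g_u(x)\|^2\quad\text{s.t.}\quad c_\varepsilon(x)=0.\tag{3}$$

The diagonal 0–1 matrix $P(x)$ selects the active and violated constraints, so $Pg_u$ is the positive part of $g_u$. They fix $\varepsilon=10^{-3}$, start from $r=1$, and allow $r$ to double without an upper limit.

For ordinary nonlinear programs, a larger $r$ gives a better approximation. In (3), however, $g_u$ is evaluated at a perturbed response of the follower, and a large $r$ forces the leader to compensate for that perturbation. This suggests our question: *how large may $r$ be in terms of $\varepsilon$?*

Table 1 gives the answer. All rows assume that $\nabla c_\varepsilon$ has full column rank uniformly in $\varepsilon$. We call a problem *affine* if $f_l$ is quadratic and $g_l$, $g_u$ are affine. The objective $f_u$ may still be nonlinear.

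**Table 1.** Each condition is necessary and sufficient for its guarantee to hold throughout the stated class (Theorems 1–3).

| Condition | Guarantee | Further hypotheses |
|---|---|---|
| $r\varepsilon^{1/2}$ bounded | feasible limit points are C-stationary | error bound on faces |
| $r\varepsilon\to0$ | optimal values converge to that of (2) | (2) solvable, bounded global minimizers |
| $r\varepsilon^{3/2}\to0$ | feasible limit points are C-stationary | affine problem |
| $r\varepsilon^2\to0$ | limit points are C-stationary | affine problem, penalized values bounded above |

The exponents come from two scales. Smoothing moves a degenerate pair $(s_j,\lambda_j)$ by order $\varepsilon^{1/2}$ and a nondegenerate pair by order $\varepsilon$. The resulting violation creates a multiplier of order $r\varepsilon^{1/2}$ and penalty terms of orders $r\varepsilon$, $r\varepsilon^{3/2}$ and $r\varepsilon^2$. The main step is to prove that, at stationary points, the violation exceeds the usual $O(1/r)$ by at most $O(\varepsilon^{1/2})$.

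Smoothing of equilibrium constraints goes back to Facchinei, Jiang and Qi [2]. Fukushima and Pang [3] analyzed its limit points under a linear independence condition, and Bouza and Still [4] obtained the rate $O(\sqrt\varepsilon)$ under generic assumptions. The closest methods are those of Huang, Yang and Zhu [5], who combine the Fischer–Burmeister function with smooth penalties under linear independence, and of Xu, Dai, Liu and Wang [6], who combine lower-level smoothing with an augmented Lagrangian. The latter obtain C-stationarity provided that the multipliers are bounded. Here the multiplier bound is proved, from an error bound and the choice of parameters.

For other schemes, C-stationarity is known under the Mangasarian–Fromovitz condition for complementarity constraints (MPCC-MFCQ) [7,8]. That condition implies our error bound, and affine problems can violate it. Weak qualifications also suffice for methods known to generate asymptotically stationary sequences [9,10]. Kanzow and Schwartz [11] study a different link between parameters, namely between a relaxation parameter and the solver tolerance. For ordinary nonlinear programs, bounded penalty multipliers are known under quasinormality [12] and under an error bound [13]. Lemma 3 below is a counterpart in which the constraints move with $\varepsilon$ and become nonsmooth in the limit. We know of no earlier necessary and sufficient conditions on $(r,\varepsilon)$.

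Past the last threshold we prove a universality result (Theorem 4). Semialgebraic universality of polynomial bilevel problems is due to Bolte, Le, Pauwels and Vaiter [14], and extreme sensitivity caused by a nonconvex follower is shown in [15]. In our construction the feasible set of (2) is a polytope, and the complexity is produced entirely by the approximation. The construction uses the device of expressing squares through reciprocals, which we take from [16].

Throughout, $\|\cdot\|$ is the Euclidean norm and gradients are columns. The letter $C$ denotes positive constants that do not depend on the iteration index $k$.

Section 2 describes the iteration. Section 3 proves that the four conditions are sufficient. Section 4 gives test problems showing that they are necessary, and Section 5 concludes.

## 2. Active-Set Penalty with a Variable Smoothing Parameter

A *schedule* is a pair of positive sequences with $\varepsilon_k\to0$ and $r_k\to\infty$. Let $\Phi_k$ be the objective of (3) for these parameters, and let $V_k$ be its infimum subject to $c_{\varepsilon_k}=0$. Let $\mathcal F$ and $f^*$ be the feasible set and the optimal value of (2). Let $Z\supseteq\mathcal F$ be the set obtained by dropping the constraint $g_u\le0$.

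**Definition 2.** *A sequence $\{x_k\}$ is stationary if, with $y_k=r_kP(x_k)g_u(x_k)$ and suitable vectors $\mu_k$,*

$$\|c_{\varepsilon_k}(x_k)\|\le\sqrt{\varepsilon_k},\qquad e_k:=\nabla f_u(x_k)+\nabla g_u(x_k)y_k+\nabla c_{\varepsilon_k}(x_k)\mu_k\to0.\tag{4}$$

These are the KKT conditions of (3) with tolerances. No rate is required of $e_k$. Every limit point of a stationary sequence lies in $Z$, because $\psi(a,b,0)=0$ means $a,b\ge0$ and $ab=0$.

To describe the limit points, write

$$N(x;y,\eta,\alpha,\beta)=\nabla g_u(x)y+\nabla h(x)\eta+\sum_j\big(\alpha_j\nabla s_j(x)+\beta_j\nabla\lambda_j\big).$$

**Definition 3** ([17])**.** *The multipliers $(y,\eta,\alpha,\beta)$ are admissible at $x^*\in\mathcal F$ if $y\ge0$, $y^Tg_u(x^*)=0$, and*

$$\alpha_js_j(x^*)=0,\qquad\beta_j\lambda_j^*=0,\qquad\alpha_j\beta_j\ge0\qquad\text{for all }j.\tag{5}$$

*The point $x^*$ is C-stationary if $\nabla f_u(x^*)+N(x^*;y,\eta,\alpha,\beta)=0$ for some admissible multipliers.*

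The analysis covers every schedule. The one it recommends is the following.

> **Algorithm 1** (Balanced update of $r$ and $\varepsilon$)
>
> **Step 0.** Choose $r_0,\varepsilon_0>0$ and positive tolerances $\omega_k\to0$. Set $k=0$.
>
> **Step 1.** Solve (3) approximately, until $\|c_{\varepsilon_k}(x_k)\|\le\sqrt{\varepsilon_k}$ and $\|e_k\|\le\omega_k$.
>
> **Step 2.** Set $r_{k+1}=2r_k$ and $\varepsilon_{k+1}=\varepsilon_k/4$. Increase $k$ and return to Step 1.

We assume that Step 1 succeeds. The choice of inner solver plays no role, and we do not use the convergence theory of [1].

## 3. Convergence Analysis

### 3.1. Standard Assumptions

The first assumption is in force throughout. The other two refer to a point $x^*$.

**[A1]** The functions $f_u,g_u$ are continuously differentiable, and $f_l,g_l$ are twice continuously differentiable.

**[A2]** (At $x^*\in Z$.) There is $\sigma>0$ such that $\|\nabla c_\varepsilon(x)\mu\|\ge\sigma\|\mu\|$ for all $\mu$, all $x$ in a fixed neighborhood of $x^*$, and all small $\varepsilon>0$.

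This is the rank assumption of [1], made local and uniform in $\varepsilon$. It does not involve $g_u$.

Let $I,J$ be possibly overlapping index sets with $I\cup J=\{1,\dots,m_2\}$. The *face* $X_{IJ}\subseteq\mathcal F$ is defined by

$$g_u\le0,\quad h=0,\quad s_j=0\ (j\in I),\quad s_j\ge0\ (j\notin I),\quad\lambda_j=0\ (j\in J),\quad\lambda_j\ge0\ (j\notin J).\tag{6}$$

**[A3]** (At $x^*\in\mathcal F$.) For every face containing $x^*$ and all $x$ near $x^*$, the distance from $x$ to $X_{IJ}$ is at most a constant times the largest violation of (6) at $x$.

For affine problems, [A3] always holds by Hoffman's error bound for linear systems [18]. It also holds under MPCC-MFCQ. Indeed, each system (6) that contains $x^*$ then satisfies the Mangasarian–Fromovitz condition there, which implies a local error bound [19].

### 3.2. Main Lemmas

The first lemma shows that [A2] holds for a regular follower. The argument is standard; compare [2,6].

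**Lemma 1.** *Let $x^*\in Z$. Suppose that $H=\nabla_wh(x^*)$ is positive definite and that the $w$-gradients of the active lower-level constraints are linearly independent. Then [A2] holds at $x^*$.*

**Proof.** Put $R_j=(s_j^2+\lambda_j^2+\varepsilon)^{1/2}$. The gradient of $\psi(s_j,\lambda_j,\varepsilon)$ is $-a_j\nabla s_j-b_j\nabla\lambda_j$, where $a_j=1-s_j/R_j$ and $b_j=1-\lambda_j/R_j$. These numbers lie in $(0,2)$, and $a_j+b_j\ge2-\sqrt2$.

If [A2] fails, the square Jacobians of $c_\varepsilon$ with respect to $(w,\lambda)$ have a singular limit along some sequence $(x,\varepsilon)\to(x^*,0)$. Denote the limits of $a_j,b_j$ along a subsequence by the same letters, and put $B=\nabla_wg_l(x^*)^T$. There is then $(d,\ell)\ne0$ with

$$Hd+B^T\ell=0,\qquad a_j(Bd)_j=b_j\ell_j\quad\text{for all }j.$$

The second equation gives $\ell_j(Bd)_j\ge0$. Hence $d^THd\le0$ and $d=0$. For an inactive constraint we have $a_j=0<b_j$, so $\ell_j=0$. Linear independence now gives $\ell=0$, a contradiction. $\square$

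In Lemmas 2–4, $\{x_k\}$ is a stationary sequence converging to a point $x^*$ at which [A2] holds. We take $k$ large and usually omit it.

**Lemma 2.** *There are positive numbers $\tilde s_j,\tilde\lambda_j$ and vectors $\eta,\alpha,\beta$ such that*

$$|\tilde s_j-s_j(x)|\le\sqrt\varepsilon,\quad|\tilde\lambda_j-\lambda_j|\le\sqrt\varepsilon,\quad\tilde s_j\tilde\lambda_j\le\varepsilon,\quad\alpha_j\tilde s_j=\beta_j\tilde\lambda_j,\tag{7}$$

$$\nabla f_u(x)+N(x;y,\eta,\alpha,\beta)=e,\qquad M:=\|(\eta,\alpha,\beta)\|\le C(1+\|y\|).\tag{8}$$

*Moreover, $\alpha_j\beta_j\ge0$, and*

$$|\alpha_j|\le CM\varepsilon\ \text{ if }s_j(x^*)>0,\qquad|\beta_j|\le CM\varepsilon\ \text{ if }\lambda_j^*>0.\tag{9}$$

**Proof.** Let $\tau_j=\psi(s_j,\lambda_j,\varepsilon)$, so that $|\tau_j|\le\sqrt\varepsilon$ by (4). With $R_j$ as above, define

$$\tilde s_j=R_j-\lambda_j=s_j+\tau_j,\qquad\tilde\lambda_j=R_j-s_j=\lambda_j+\tau_j.$$

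Both numbers lie in $(0,2R_j)$, and expanding the product gives $2\tilde s_j\tilde\lambda_j=\varepsilon+\tau_j^2\le2\varepsilon$.

Write $\mu=(\eta,\nu)$, and put $\alpha_j=-\nu_j\tilde\lambda_j/R_j$ and $\beta_j=-\nu_j\tilde s_j/R_j$. Then (7) holds, $\alpha_j\beta_j\ge0$, and (4) becomes the equation in (8). By [A2], $\|\mu\|\le C(1+\|y\|)$, which bounds $M$.

If $\lambda_j^*>0$, then $\tilde\lambda_j$ stays away from zero, and $|\beta_j|=|\alpha_j|\tilde s_j/\tilde\lambda_j\le M\varepsilon/\tilde\lambda_j^2$. The other half of (9) is symmetric. $\square$

The next lemma is the central estimate. We compare $x$ with a face on which a pair is set to $(0,0)$ exactly when both of its shifted entries are at most the current violation plus $\sqrt\varepsilon$.

**Lemma 3.** *If $x^*\in\mathcal F$ and [A3] holds at $x^*$, then*

$$\|P(x_k)g_u(x_k)\|+\operatorname{dist}(x_k,\mathcal F)\le C\Big(\frac1{r_k}+\sqrt{\varepsilon_k}\Big),\qquad\|y_k\|\le C\big(1+r_k\sqrt{\varepsilon_k}\big).\tag{10}$$

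**Proof.** Put $\gamma=\|P(x)g_u(x)\|$ and $\delta=\gamma+\sqrt\varepsilon$. Then $\|y\|=r\gamma$ and $\delta\to0$. Define

$$I=\{j:\tilde s_j\le\delta\},\qquad J=\{j:\tilde\lambda_j\le\delta\}.$$

By (7), $\min\{\tilde s_j,\tilde\lambda_j\}\le\sqrt\varepsilon$, so $I\cup J$ contains every index. For large $k$, $s_j(x^*)>0$ implies $j\notin I$, and $\lambda_j^*>0$ implies $j\notin J$. Thus $x^*\in X_{IJ}$.

By (4) and (7), $x$ violates each constraint in (6) by at most $2\delta$. There are finitely many faces, so [A3] gives $\bar x\in X_{IJ}$ with $\|x-\bar x\|\le C\delta$.

We claim that

$$D_j:=\alpha_j\big(s_j(x)-s_j(\bar x)\big)+\beta_j(\lambda_j-\bar\lambda_j)\quad\text{satisfies}\quad|D_j|\le CM\sqrt\varepsilon.\tag{11}$$

Suppose that $\tilde s_j\le\tilde\lambda_j$. Then $\tilde s_j\le\sqrt\varepsilon$, so $j\in I$ and $|s_j(x)|\le2\sqrt\varepsilon$. The first term of $D_j$ is therefore at most $2M\sqrt\varepsilon$ in absolute value. For the second term, note that $|\beta_j|\tilde\lambda_j=|\alpha_j|\tilde s_j\le M\sqrt\varepsilon$, and distinguish two cases.

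- If $j\in J$, then $\bar\lambda_j=0$ and $|\beta_j\lambda_j|\le|\beta_j|(\tilde\lambda_j+\sqrt\varepsilon)\le2M\sqrt\varepsilon$.
- If $j\notin J$, then $|\lambda_j-\bar\lambda_j|\le C\delta\le C\tilde\lambda_j$, so $|\beta_j(\lambda_j-\bar\lambda_j)|\le CM\sqrt\varepsilon$.

The case $\tilde\lambda_j\le\tilde s_j$ is symmetric, since $s$ is locally Lipschitz. This proves (11).

Both $x$ and $\bar x$ tend to $x^*$. Hence each component $\theta$ of $g_u$, $h$ or $s$ satisfies

$$\nabla\theta(x)^T(x-\bar x)=\theta(x)-\theta(\bar x)+o(\delta).$$

Take the inner product of the equation in (8) with $x-\bar x$. Using $h(\bar x)=0$, $\|h(x)\|\le\sqrt\varepsilon$, (11) and the bound on $M$, we obtain

$$y^T\big(g_u(x)-g_u(\bar x)\big)\le C\delta+(1+\|y\|)\big(C\sqrt\varepsilon+o(\delta)\big).$$

The left side is at least $y^Tg_u(x)=\gamma\|y\|$, because $y\ge0$ and $g_u(\bar x)\le0$. Substitute $\delta=\gamma+\sqrt\varepsilon$ and absorb the term $o(1)\gamma\|y\|$ into the left side. For some $C_1\ge1$,

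$$\gamma\|y\|\le C_1\gamma+C_1(1+\|y\|)\sqrt\varepsilon.$$

If $\|y\|\le2C_1$, then $\gamma\le2C_1/r$. Otherwise $\tfrac12\gamma\|y\|\le2C_1\|y\|\sqrt\varepsilon$, so $\gamma\le4C_1\sqrt\varepsilon$. Since $\operatorname{dist}(x,\mathcal F)\le C\delta$ and $\|y\|=r\gamma$, (10) follows. $\square$

For affine problems we can pass to the limit even when the multipliers are unbounded.

**Lemma 4.** *Let $x^*\in\mathcal F$. Suppose either that $\{y_k\}$ is bounded, or that the problem is affine and $\varepsilon_k\|y_k\|\to0$. Then $x^*$ is C-stationary.*

**Proof.** Let $\mathcal K$ be the set of vectors $N(x^*;y,\eta,\alpha,\beta)$ with admissible multipliers. These multipliers form a finite union of polyhedral cones. So does their linear image $\mathcal K$, which is therefore closed.

In both cases $M\varepsilon\to0$. By (9), setting $\alpha_j=0$ where $s_j(x^*)>0$ and $\beta_j=0$ where $\lambda_j^*>0$ changes the equation in (8) by $o(1)$. The resulting multipliers are admissible, because the components of $y$ for constraints inactive at $x^*$ vanish for large $k$.

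Now replace $x$ by $x^*$ in $N$. In the first case the change is $o(1)$, since all multipliers are bounded. In the second case there is no change, since the constraint gradients are constant. Thus $-\nabla f_u(x^*)$ is a limit of points of $\mathcal K$, and it belongs to $\mathcal K$. $\square$

**Lemma 5.** *If [A2] holds at $x^\circ\in\mathcal F$, then $V_k\le f_u(x^\circ)+C(\sqrt{\varepsilon_k}+r_k\varepsilon_k)$ for large $k$.*

**Proof.** We have $\|c_\varepsilon(x^\circ)\|\le\sqrt{m_2\varepsilon}$. Minimize $\|c_\varepsilon(x)\|+\frac\sigma2\|x-x^\circ\|$ over a closed ball about $x^\circ$ on which [A2] holds. A minimizer $x'$ satisfies $\|x'-x^\circ\|\le2\sqrt{m_2\varepsilon}/\sigma$, so it is interior for small $\varepsilon$.

If $c_\varepsilon(x')\ne0$, the gradient of $\|c_\varepsilon\|$ at $x'$ has norm at least $\sigma$. A short step against that gradient would then decrease the minimized function. Hence $c_\varepsilon(x')=0$. Finally, $f_u(x')\le f_u(x^\circ)+C\sqrt\varepsilon$ and $\|P(x')g_u(x')\|\le C\sqrt\varepsilon$, which gives the bound. $\square$

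### 3.3. Main Results for Convergence

**Theorem 1.** *Let $x^*$ be a limit point of a stationary sequence, and let [A2] hold at $x^*$.*

*(i) If $x^*\notin\mathcal F$, then $x^*$ is C-stationary for the problem of minimizing $\frac12\|Pg_u\|^2$ over $Z$.*

*(ii) If $x^*\in\mathcal F$ satisfies [A3] and $\{r_k\varepsilon_k^{1/2}\}$ is bounded, then $x^*$ is C-stationary for (2), and $\{y_k\}$ is bounded along any subsequence converging to $x^*$.*

*(iii) If the problem is affine, $x^*\in\mathcal F$ and $r_k\varepsilon_k^{3/2}\to0$, then $x^*$ is C-stationary for (2).*

*(iv) If the problem is affine, $\{\Phi_k(x_k)\}$ is bounded above and $r_k\varepsilon_k^2\to0$, then $x^*$ is feasible and C-stationary for (2).*

**Proof.** Pass to a subsequence converging to $x^*$.

(i) Divide (8) by $r_k$. Then $y_k/r_k\to P(x^*)g_u(x^*)$, and $(\eta,\alpha,\beta)/r_k$ is bounded. By Lemma 2, each limit of the latter satisfies (5). The limiting equation is the required one, since the gradient of $\frac12\|Pg_u\|^2$ is $\nabla g_uPg_u$.

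(ii) Lemma 3 bounds $y_k$, and Lemma 4 applies.

(iii) Assumption [A3] is automatic. Lemma 3 gives $\varepsilon_k\|y_k\|\le C(\varepsilon_k+r_k\varepsilon_k^{3/2})\to0$, and Lemma 4 applies.

(iv) We have $r_k\|P(x_k)g_u(x_k)\|^2\le C$, so $x^*\in\mathcal F$ and $\|y_k\|^2\le Cr_k$. Therefore $\varepsilon_k\|y_k\|\to0$, and Lemma 4 applies. $\square$

**Theorem 2.** *Suppose that (2) has a global minimizer at which [A2] holds, and that $r_k\varepsilon_k\to0$. Let $\{x_k\}$ be a bounded sequence of global minimizers of (3). Then $V_k\to f^*$, and every limit point of $\{x_k\}$ solves (2). If [A2] and [A3] hold at all these limit points, then*

$$|V_k-f^*|\le C\big(r_k^{-1}+\sqrt{\varepsilon_k}+r_k\varepsilon_k\big).\tag{12}$$

**Proof.** By Lemma 5, $f_u(x_k)\le V_k\le f^*+o(1)$. Since $\{f_u(x_k)\}$ is bounded and $r_k\to\infty$, the violation $\|P(x_k)g_u(x_k)\|$ tends to zero. Every limit point is therefore feasible with value at most $f^*$. It follows that every limit point is optimal and that $V_k\to f^*$.

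Lemma 5 gives the upper bound on $V_k-f^*$ in (12). If the lower bound failed, then $(f^*-V_k)/(r_k^{-1}+\sqrt{\varepsilon_k})\to\infty$ along a subsequence on which $x_k$ converges. By [A2], these $x_k$ are eventually KKT points of (3), so they form a stationary sequence. Lemma 3 then gives $V_k\ge f_u(x_k)\ge f^*-C(r_k^{-1}+\sqrt{\varepsilon_k})$, a contradiction. $\square$

Algorithm 1 keeps $r_k\sqrt{\varepsilon_k}$ constant. Its schedule satisfies all four conditions and makes the right side of (12) equal to $O(\sqrt{\varepsilon_k})$.

## 4. Test Problems and Sharpness

All test problems use the follower

$$\min_w\ \tfrac12\|w-T(v)\|^2\quad\text{s.t.}\quad w\ge0,\tag{13}$$

where $T$ is affine. Here $s=w$ and $h=w-T(v)-\lambda$. The response $w=T(v)_+$ and its multiplier are unique, so (1) and (2) are equivalent. By Lemma 1, [A2] holds on all of $Z$.

Put $\rho=\sqrt{\varepsilon/2}$. The system $c_\varepsilon=0$ has the solution

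$$w_j=\phi(T_j(v)),\qquad\lambda_j=\phi(-T_j(v)),\qquad\phi(t)=\tfrac12\big(t+\sqrt{t^2+4\rho^2}\big).$$

The function $\phi$ is convex, with $\phi(0)=\rho$ and $0<\phi(t)-t_+\le\rho$. For fixed $t>0$,

$$\phi(-t)\le\rho^2/t,\qquad\phi(-t)=\rho^2\big(t^{-1}+o(1)\big),\qquad\phi'(-t)=\rho^2\big(t^{-2}+o(1)\big).\tag{14}$$

Eliminating $(w,\lambda)$ turns (3) into the unconstrained minimization of a function $F_k(v)$. Its critical points satisfy (4) with zero residuals.

We also need a test for C-stationarity. Put $p=\nabla f_u(x^*)+\nabla g_u(x^*)y$. The equation in Definition 3 gives $\eta=\beta$ and $\alpha+\beta=-p_w$. Together with (5), this shows that a C-stationary point satisfies

$$p_v=\sum_j\beta_j\nabla T_j,\qquad\text{where }\beta_j=0\text{ whenever }\lambda_j^*>0\text{ or }p_{w_j}=0.\tag{15}$$

### 4.1. Necessity of the Four Conditions

**Test Problem 1.** Let $v=(z,t)$, $T=(0,z,2z)$, and

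$$\min\ z\quad\text{s.t.}\quad z\ge-1,\qquad w_1+t\big(2w_2-w_3-(\sqrt5-\sqrt2)w_1\big)\le0.$$

**Test Problem 2.** Let $v=z$, $T=(z,z-1)$, $a>0$, and

$$\min\ az\quad\text{s.t.}\quad2w_1-z-2w_2\le0.$$

**Test Problem 3.** Let $v=z$, $T=(-z,z-2,0)$, and

$$\min\ z\quad\text{s.t.}\quad w_1+w_2+w_3\le0.$$

**Test Problem 4.** Let $v=z$, $T=(-z,z-2,-1)$, and

$$\min\ z\quad\text{s.t.}\quad w_1+w_2-3w_3\le0.$$

**Theorem 3.** *Fix any schedule.*

*(i) If $\{r_k\varepsilon_k^{1/2}\}$ is unbounded, Test Problem 1 has a stationary sequence with a feasible limit point that satisfies [A3] and is not C-stationary.*

*(ii) If $r_k\varepsilon_k\not\to0$, there is $a>0$ such that, for Test Problem 2, the global minimizers of (3) are bounded and $V_k\to2a$ along a subsequence, although $f^*=0$.*

*(iii) If $r_k\varepsilon_k^{3/2}\not\to0$, the global minimizers of (3) for Test Problem 3 have a feasible limit point that is not C-stationary.*

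*(iv) If $r_k\varepsilon_k^2\not\to0$, the same holds for Test Problem 4, although $V_k\le1$ for all $k$.*

**Proof.** (i) On $Z$ we have $w_1=0$ and $w_3=2w_2$, so the nonlinear constraint function vanishes there. Each face is thus defined by its affine constraints alone, and [A3] follows from Hoffman's bound.

For $z>-1$,

$$F_k=z+\frac r2\big(\rho+t\chi(z)\big)_+^2,\qquad\chi(z)=\sqrt{z^2+4\rho^2}-\sqrt{z^2+\rho^2}-(\sqrt5-\sqrt2)\rho.$$

We have $\chi(\rho)=0$ and $\chi'(\rho)=-b$, where $b=1/\sqrt2-1/\sqrt5>0$. Hence $(z_k,t_k)=\big(\rho_k,\,1/(br_k\rho_k)\big)$ is a critical point of $F_k$.

Along a subsequence with $r_k\rho_k\to\infty$, the corresponding points $x_k$ tend to the feasible point $0$. There $p_v=(1,0)$, $p_{w_2}=p_{w_3}=0$ and $\nabla T_1=0$. Thus (15) fails.

(ii) The exact reduced constraint is $G(z)=|z|-2(z-1)_+\le0$. Its solution set is $\{0\}\cup[2,\infty)$, so $f^*=0$. The smoothed constraint function is

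$$G_k(z)=\sqrt{z^2+4\rho^2}-2\phi(z-1),\qquad|G_k-G|\le2\rho.$$

Each fixed $z>2$ eventually incurs no penalty, so $\limsup V_k\le2a$. The bound $F_k(z)\ge az+\frac r2(G(z)-2\rho)_+^2$ then shows that minimizers $z_k$ exist, are bounded, and have only feasible limit points.

Pass to a subsequence with $r_k\rho_k^2\ge\kappa>0$, and choose $a<\kappa$. Suppose that $z_k\to0$ along a further subsequence. Then $G_k(z_k)\ge2\rho_k-O(\rho_k^2)$ by (14), so $\liminf V_k\ge2\kappa>2a$ along it. This is impossible. All limit points along the chosen subsequence are therefore at least $2$, and $V_k\to2a$.

(iii) and (iv) Let $q\in\{3,4\}$ be the number of the test problem, and pass to a subsequence with $r_k\rho_k^q\ge\kappa>0$. In both problems the feasible values of $z$ form the interval $[0,2]$. The smoothed constraint function is

$$G_k(z)=\phi(-z)+\phi(z-2)+\begin{cases}\rho,&q=3,\\-3\phi(-1),&q=4.\end{cases}$$

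It is convex and symmetric about $z=1$. Hence $F_k=z+\frac r2(G_k)_+^2$ is convex, and $F_k'(1)=1$.

Fix $z_0\in(0,1/5)$ with $\kappa(z_0^{-2}-1)>1$. By (14), for large $k$,

$$G_k(z_0)\ge\rho^{q-2},\qquad G_k'(z_0)\le-\rho^2(z_0^{-2}-1).$$

Therefore $F_k'(z_0)\le1-\kappa(z_0^{-2}-1)<0$, and all minimizers lie in $(z_0,1)$.

At a limit point, $\lambda_1^*=z^*>0$ and $\lambda_2^*=2-z^*>0$, while $\nabla T_3=0$ and $p_v=1$. Thus (15) fails. For $q=4$ we also have $G_k(1)=-\phi(-1)<0$, so $V_k\le F_k(1)=1$ for every $k$. $\square$

**Remark 1.** Each term of (12) is needed. Take $T=0$ with a scalar $w$. Minimizing $z$ subject to $z\ge0$ gives $V_k-f^*=-1/(2r_k)$. Minimizing $w$ gives $\rho_k$. Minimizing $0$ subject to $w\le0$ gives $r_k\rho_k^2/2$. Hence $r\asymp\varepsilon^{-1/2}$ is the only order that guarantees an error $O(\sqrt\varepsilon)$.

**Remark 2.** Faces with $I\cap J\ne\emptyset$ cannot be omitted from [A3]. Take $v=(z,t)$ and $T=t$, and minimize $z$ subject to $z\ge-1$ and $z^2+t-2w\le0$. Both faces with $I\cap J=\emptyset$ satisfy the Mangasarian–Fromovitz condition at $0$. For every schedule, $F_k$ has a critical point $(z_k,0)$ with $1+2r_kz_k(z_k^2-2\rho_k)_+=0$, and $z_k\to0$. The limit violates (15).

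### 4.2. Beyond the Last Threshold

When $r_k\varepsilon_k^2\to0$, Theorem 1(iv) still ties the limits of global minimizers of an affine problem to (2). On the other side of this threshold, they can solve an essentially arbitrary problem.

**Theorem 4.** *Let $Q\subset\mathbb R^d$ be a compact box, and let $S\subseteq Q$ be nonempty, compact and semialgebraic. There are a follower (13) and affine upper-level constraints, with $z\in\mathbb R^d$ among the leader's variables, such that the following hold.*

*(i) The set $\mathcal F$ is a polytope on which $\lambda>0$, and its projection to $z$ is $Q$.*

*(ii) For every Lipschitz objective $f_u(z)$ and every schedule with $r_k\varepsilon_k^2\to\infty$,*

$$V_k\to\min_Sf_u,\qquad\text{whereas}\qquad f^*=\min_Qf_u.$$

*Moreover, the $z$-components of global minimizers of (3) accumulate only at minimizers of $f_u$ on $S$.*

**Proof.** *Step 1: a description of $S$.* A closed semialgebraic set is a finite union of sets $\{z:p_{il}(z)\ge0\text{ for all }l\}$, each given by finitely many polynomials [20, Theorem 2.7.2]. Since $S$ is compact, it is the projection of the zero set of

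$$\prod_i\sum_l\big(p_{il}(z)-\zeta_{il}^2\big)^2$$

within a sufficiently large box.

Evaluate this polynomial by affine operations and squarings, using $4ab=(a+b)^2-(a-b)^2$. Collect the inputs and all intermediate results in a vector $u$ whose first $d$ entries represent $z$. Choose $L$ that bounds all its entries on the box, with $Q\subseteq[-L,L]^d$. A squaring $u_j=u_i^2$ is equivalent to $b=a(a+1)$, where

$$a=u_i+L+1,\qquad b=u_j+(2L+3)u_i+(L+1)(L+2).$$

Let $\Pi$ be the polytope defined by the bounds on $u$, the affine operations, the vanishing of the output, and $a,b\ge1$ for every squaring. Then $S$ is the projection of

$$\Sigma=\{u\in\Pi:\ b=a(a+1)\text{ for every squaring}\}.$$

*Step 2: the bilevel problem.* Impose $z\in Q$ and $u\in\Pi$. Consider the affine forms $a$, $a+1$, $b$ for every squaring, and the forms $z_j+L+1$, $u_j+L+1$ for $j\le d$. All are at least $1$ on $Q\times\Pi$.

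For each such form $\ell$, introduce a leader variable $t_\ell$ and a follower variable $w_\ell$ with $T_\ell=t_\ell$. Writing each equation as two inequalities, impose

$$w_\ell-t_\ell=\ell(z,u),\tag{16}$$

$$w_a-w_{a+1}=w_b,\qquad w_{z_j+L+1}=w_{u_j+L+1}.\tag{17}$$

When $h=0$, equation (16) says that $\lambda_\ell=\ell$. In (2), this forces $w_\ell=0$ and $t_\ell=-\ell$, so (17) holds automatically. Thus $\mathcal F$ is an affine image of $Q\times\Pi$, which proves (i).

*Step 3: the smoothed problem.* When $c_\varepsilon=0$, we have $w_\ell=\rho^2/\lambda_\ell$. Given $z\in S$, choose $u\in\Sigma$ projecting to $z$, and set $t_\ell=\rho^2/\ell-\ell$. Then $\lambda_\ell=\ell$, and all constraints hold because

$$\frac1a-\frac1{a+1}=\frac1{a(a+1)}.$$

Hence $V_k\le\min_Sf_u$.

Conversely, suppose that $c_{\varepsilon_k}(x_k)=0$ and that $\Phi_k(x_k)$ is bounded above. Put $\gamma_k=\|P(x_k)g_u(x_k)\|$. Since $f_u$ is Lipschitz and $\operatorname{dist}(z_k,Q)\le\gamma_k$, we have $\frac12r_k\gamma_k^2\le C(1+\gamma_k)$. Therefore

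$$\gamma_k=O(r_k^{-1/2})=o(\rho_k^2).$$

It follows that $(z_k,u_k)$ is bounded and that each limit point $(z,u)$ lies in $Q\times\Pi$. Along the corresponding subsequence, (16) gives $\lambda_\ell\to\ell(z,u)\ge1$. Dividing the residuals of (17) by $\rho_k^2$ and passing to the limit yields

$$\frac1a-\frac1{a+1}=\frac1b,\qquad z_j=u_j\quad(j\le d).$$

Thus $u\in\Sigma$ and $z\in S$. Applying this to points with $\Phi_k(x_k)\le V_k+1/k$ proves (ii). $\square$

If the upper-level constraints are enforced exactly, Step 3 shows that $z$ ranges over precisely $S$ for every $\varepsilon>0$. So an exact solution of the smoothed problem, however small $\varepsilon$ is, need not approximate a solution of (1).

**Corollary 1.** *Fix a schedule with $r_k\varepsilon_k^2\to\infty$. For affine problems with rational data and linear $f_u$, deciding whether $V_k\to f^*$ is hard for the existential theory of the reals.*

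**Proof.** Deciding whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^n$ is complete for that class [16]. Given $m$ such equations, let $E(\xi)$ be the sum of their squared residuals. Then $0\le E\le16m$ on $[\frac12,2]^n$.

Apply Theorem 4 with $Q=[\frac12,2]^n\times[0,16m]$, $S=\{(\xi,\tau)\in Q:\tau=E(\xi)\}$ and $f_u=\tau$. In Step 1, use the polynomial $\tau-E(\xi)$ directly, so that the construction takes polynomial time. Then $f^*=0$, and $V_k\to0$ exactly when the system is solvable. $\square$

## 5. Conclusions

For a uniformly regular lower level, the smoothed active-set penalty problem has four sharp worst-case thresholds, at $r$ of orders $\varepsilon^{-1/2}$, $\varepsilon^{-1}$, $\varepsilon^{-3/2}$ and $\varepsilon^{-2}$. With the values $\varepsilon=10^{-3}$ and $r_0=1$ used in [1], these magnitudes are passed after 5, 10, 15 and 20 doublings. These counts are only indicative, since the thresholds are asymptotic and the constants depend on the problem.

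Dividing $\varepsilon$ by four whenever $r$ is doubled keeps all the guarantees in Table 1. Under the hypotheses of Theorem 2, it also gives the best possible order $O(\sqrt\varepsilon)$ for the error in the optimal value. The stationarity guaranteed here is C-stationarity, which does not exclude descent directions at degenerate points.
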